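\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{C^*_{max}}

\title{Sublinear Approximation Schemes for Precedence Graphs\\ of Bounded Depth with Arbitrary Processing Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider makespan minimization for $n$ jobs on $m\ge2$ identical machines when the precedence graph has depth at most a given number $h$. The sublinear approximation schemes of Fu, Huo and Zhao require that the largest $\alpha n$ processing times lie within a factor $c$ of each other and that $m=O(\epsilon\alpha n/(ch))$. We give a randomized one-pass $(1+\epsilon)$-approximation scheme for arbitrary processing times, in their model where the jobs are followed by the arcs in topological order. For fixed $h$ and $\epsilon$ and processing times of $O(n)$ bits, it uses $O(n\min\{n,m\log m\})$ bits of space, and $m^{O(m)}$ time after the pass. We prove a matching space lower bound for $h\ge4$, $\epsilon\le1/50$ and $m\le n/4$. Given weighted samples of the jobs and queries to the precedence relation, the scheme runs in time $O(\sqrt n\log n)+m^{O(m)}$. For the constrained instances with $m\le\epsilon\alpha n/(2ch)$, we also observe that uniform sampling takes only $O(c/(\alpha\epsilon^2))$ time.
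\end{abstract}

\section{Introduction}

A large computation is often organized in a few stages, with very many tasks in each stage and even more dependencies between them. One may want to know how long it will take on a given number of machines without holding the dependency graph in memory, or without reading all of it.

Two models address this need. A streaming algorithm reads its input in order and keeps a small summary. For a graph on $n$ vertices, the aim is to use far fewer than the $n^2$ bits of an adjacency matrix \cite{fkmsz05}. A sublinear time algorithm reads only a small, usually random, part of the input. Sampling items in proportion to their size has been used in this way for bin packing \cite{bbs09} and for estimating sums \cite{bt22}.

The scheduling problem is the following. There are $m$ identical machines and $n$ jobs with positive integer processing times $p_j$, where $2\le m\le n$. The jobs are the vertices of a directed acyclic graph $G$. We write $i\prec j$ if $G$ has a path with at least one arc from $i$ to $j$, and then call $i$ a predecessor of $j$ and $j$ a successor of $i$. A schedule runs each job $j$ on one machine, without interruption, from a time $S_j\ge0$ to $C_j=S_j+p_j$. Jobs on the same machine must not overlap, and $C_i\le S_j$ must hold whenever $i\prec j$. The makespan is $\max_jC_j$, and its minimum is $\OPT$. The depth $dp_j$ is the largest number of jobs on a path ending at $j$. With $dp_j\le h$ for all $j$, the problem is written $P\mid prec,dp_j\le h\mid C_{max}$.

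Let $p(X)=\sum_{j\in X}p_j$, let $W$ be the total processing time, and let $p_{max}=\max_jp_j$. For $0<\epsilon\le1$, a $(1+\epsilon)$-approximation is a number in $[\OPT,(1+\epsilon)\OPT]$. A randomized algorithm must return one with probability at least $9/10$. Applying Graham's list scheduling \cite{graham66} to one depth after another gives
\begin{equation}\label{eq:graham}
\max\{W/m,\;p_{max}\}\le\OPT\le W/m+h\,p_{max}.
\end{equation}

For general precedence graphs, list scheduling has ratio $2-1/m$. When $m$ is part of the input, Lenstra and Rinnooy Kan \cite{lk78} showed that a ratio below $4/3$ is NP-hard, even for unit jobs and depth $3$. Svensson \cite{s11} proved conditional hardness for every ratio below $2$, and Jansen and Ohnesorge \cite{jo26} obtained NP-hardness. For fixed $m$ and unit jobs, Dolev and Warmuth \cite{dw84} solved bounded depth in polynomial time. Levey and Rothvoss \cite{lr16} gave a superpolynomial approximation scheme for any depth, and exact polynomial algorithms have recently appeared \cite{openai26,jansen26}. The scheme of Kulkarni, Li, Tarnawski and Ye \cite{klty20} handles arbitrary processing times but allows preemption.

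The closest earlier work is that of Fu, Huo and Zhao \cite{fhz23}. They assume that at least $\alpha n$ jobs have $p_j\ge p_{max}/c$. We call such instances \emph{$(c,\alpha)$-constrained}. For $m\le\frac{2\epsilon\alpha n}{3(h+1)c}$ they give deterministic one-pass schemes. These use $O(\frac h\epsilon\log n)$ words when each job arrives with its depth, and $O(n)$ words when the jobs are followed by the arcs in topological order. For $m\le\frac{\epsilon\alpha n}{20c^2h}$ they give a sampling scheme with running time $\tilde O(c^4h^2m^2/(\alpha^3\epsilon^6))$. The same authors later used weighted sampling to handle arbitrary processing times for independent jobs \cite{fhz26}.

The assumptions of \cite{fhz23} bring the two sides of (\ref{eq:graham}) within a factor $1+\epsilon$, so the arcs hardly affect the optimum. This paper drops those assumptions and keeps only the bound on the depth. The answer then depends on the arcs, and we determine how much memory they require.

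\subsection{New Contributions}

Throughout, $\gamma$ stands for a quantity of the form $(2h/\epsilon)^{O(h)}$. It does not depend on $n$, $m$ or the processing times.

\begin{enumerate}
\item We give a randomized one-pass approximation scheme for $P\mid prec,dp_j\le h\mid C_{max}$ with arbitrary processing times and arbitrary $m$, when $h$ is given and the jobs are followed by the arcs in topological order (Theorem~\ref{thm:main}). It uses
\[
\gamma\cdot\min\{n,\,m\log m\}\cdot(n+\log W)
\]
bits. The computation after the pass takes time $m^{\gamma m}$. By \cite{lk78}, the total time cannot be made polynomial for all $m$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\item We prove that $\Omega(n\min\{n,m\log m\})$ bits are necessary for $h\ge4$, $\epsilon\le1/50$ and $m\le n/4$ (Theorem~\ref{thm:lower}). In this range, for fixed $h,\epsilon$ and $\log W=O(n)$, the one-pass space complexity is therefore $\Theta(n\min\{n,m\log m\})$. It is $o(n^2)$ exactly when $m=o(n/\log n)$. Neither randomization nor the topological order can be dropped from the upper bound (Proposition~\ref{prop:needed}).

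\item With weighted samples and queries of the form ``is $i\prec j$?'', the scheme runs in time $O(\epsilon^{-1}\sqrt n\log n)+m^{\gamma m}$ (Theorem~\ref{thm:weighted}). With the whole input in memory, it is a deterministic linear time scheme for fixed $m$, $h$ and $\epsilon$ (Corollary~\ref{cor:offline}).

\item For $(c,\alpha)$-constrained instances, two counters suffice when $m\le\epsilon\alpha n/(ch)$. When $m\le\epsilon\alpha n/(2ch)$, so do $O(c/(\alpha\epsilon^2))$ uniform samples, which is optimal for $c\ge2$, small $\epsilon$ and large $n$ (Proposition~\ref{prop:counters} and Theorem~\ref{thm:uniform}). These bounds improve those of \cite{fhz23} in both range and cost, but they need only (\ref{eq:graham}) and standard estimation of a mean.
\end{enumerate}

The upper bound rests on two facts. First, after rounding, some nearly optimal schedule leaves a gap of $\OPT/\gamma$ between every job and each of its successors (Lemma~\ref{lem:gap}). Second, a time range with little free capacity can be responsible for only a few different sets of short jobs (Lemma~\ref{lem:count}). This lets $\gamma m\log m$ samples serve all candidate schedules at once.

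Several tools are borrowed. Enumerating long jobs and treating short ones by volume goes back to \cite{hs87,hs89}. The exchange of equal jobs in Lemma~\ref{lem:gap} is in the spirit of linear grouping \cite{fl81}. Pauses in a schedule are a common device, used for instance in \cite{jo26}. Replacing precedence constraints by time windows and then serving the earliest deadline first appears in \cite{lr16}. The division into a sketch of the input and a sketch of the schedule is from \cite{fhz23}.

Section~\ref{sec:complexity} proves the space lower bounds. Section~\ref{sec:stream} contains the streaming algorithms and Section~\ref{sec:time} the sublinear time algorithms. Section~\ref{sec:end} lists the remaining questions.

\section{Complexity}\label{sec:complexity}

A streaming algorithm is given $n,m,h,\epsilon$. It reads all pairs $(j,p_j)$ and then the arcs in \emph{topological order}: every arc into a job comes before every arc out of it. Our randomized lower bounds use the following fact.

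\begin{fact}[Index problem \cite{knr99}]\label{fact:index}
Alice holds $M$ bits and Bob holds a position. If Bob can determine Alice's bit at that position with probability at least $2/3$ from a single message, then the message has $\Omega(M)$ bits in the worst case, even with shared randomness.
\end{fact}

In each reduction, Alice runs the algorithm on the jobs and on her arcs and sends its memory to Bob, who appends his arcs. A \emph{tiny} job has length $1/n^2$, so all tiny jobs together take time at most $1/n$. Scaling by $n^2$ makes all lengths integers bounded by a polynomial in $n$. The \emph{relay} of a job $v$ is a tiny job whose only incoming arc is from $v$, and Alice supplies that arc. Relays keep the graphs free of transitive arcs, as assumed in \cite{fhz23}.

\begin{lemma}\label{lem:lower}
Let $m\le n/4$ and $(1+\epsilon)(2+1/n)<3$. Every randomized one-pass $(1+\epsilon)$-approximation for depth $3$ uses $\Omega(nm)$ bits.
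\end{lemma}

\begin{proof}
Take a set $A$ of $m+1$ unit jobs, their relays, a unit job $b$, and a set $Z$ of $n-2m-3\ge n/8$ tiny jobs. Alice encodes $|A||Z|$ bits by the presence of the arcs from $A$ to $Z$. To learn whether $\langle a,z\rangle$ is present, Bob adds arcs into $b$ from $z$ and from the relays of $A\setminus\{a\}$.

If the arc is present, all $m+1$ jobs of $A$ precede $b$, so $\OPT\ge3$. If it is absent, run $A\setminus\{a\}$ in parallel, then the tiny predecessors of $b$, then $a$ and $b$ in parallel, and then the other tiny jobs. This takes time at most $2+1/n$. Fact~\ref{fact:index} gives the bound.
\end{proof}

If $z$ has another predecessor, the arc $\langle a,z\rangle$ changes no depth. So for arbitrary processing times, the pairs $(p_j,dp_j)$ alone do not allow an approximation scheme.

To gain a factor $\log m$ we need a standard code.

\begin{lemma}\label{lem:code}
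A set of size $16\ell$ has subsets $X(w)$, $w\in\{0,1\}^\ell$, each of size $8\ell$, with $|X(w)\setminus X(w')|\ge2\ell$ for all $w\ne w'$.
\end{lemma}

\begin{proof}
A Hamming ball of radius $2\ell$ in $\{0,1\}^{8\ell}$ has at most $2^{8\ell H(1/4)}\le2^{7\ell}$ points, where $H$ is the binary entropy. We can therefore greedily choose $2^\ell$ strings at pairwise distance at least $2\ell$. Represent a string $x$ by the set $\{(i,x_i):1\le i\le8\ell\}$.
\end{proof}

In the next proof, the best schedule searches a list of Bob's words for Alice's word. The extra logarithm has the same origin as the one in one-way sparse set disjointness \cite{dks12}.

\begin{theorem}\label{thm:lower}
Let $h\ge4$, $\epsilon\le1/50$ and $2\le m\le n/4$. Every randomized one-pass $(1+\epsilon)$-approximation for $P\mid prec,dp_j\le h\mid C_{max}$ uses $\Omega(n\min\{n,m\log m\})$ bits, even for polynomially bounded processing times.
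\end{theorem}

\begin{proof}
Let $\ell=\min\{\lfloor\log_2m\rfloor,\lfloor n/(4m)\rfloor\}$. If $\ell\le5$, then $\min\{n,m\log_2m\}\le24m$ and Lemma~\ref{lem:lower} suffices. So assume $\ell\ge6$, which gives $m\ge64$ and $n\ge24m$. Put $P=10\ell$ and $g=\lfloor m/32\rfloor$. The jobs are as follows.
\begin{itemize}
\item There are sets $A=\{a_1,\dots,a_{m+1}\}$ and $B$, each of $m+1$ jobs of length $P$, and $m-1$ \emph{blockers} of length $2P$. These are the \emph{large} jobs.
\item There are groups $U_1,\dots,U_g$, each of $16\ell$ unit jobs. Let $X_i(w)\subseteq U_i$ be the sets of Lemma~\ref{lem:code}.
\item Every job of $A$ and of the groups has a relay. The remaining jobs are tiny and form a set $Z$.
\end{itemize}
At most $4m+2+\ell m\le n/2$ jobs lie outside $Z$.

Alice holds a word $w_{z,i}\in\{0,1\}^\ell$ for each $z\in Z$ and $i\le g$. These are $|Z|g\ell=\Omega(n\min\{n,m\log m\})$ bits. She adds arcs from $a_i$ to all jobs of $U_i$, and from all jobs of $X_i(w_{z,i})$ to $z$.

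Suppose Bob wants bit $t$ of $w_{z,i}$. He labels each $b\in B$ with a word $w_b$ whose bit $t$ is $1$, so that all $2^{\ell-1}\le m$ such words occur. He adds arcs into each $b$ from $z$, from the relays of $A$, and from the relays of $X_i(w_b)$. He also adds arcs into every blocker from the relays of $A\setminus\{a_i\}$. The graph has depth $4$, and Bob's arcs can follow Alice's in topological order.

\emph{If the bit is $1$, then $\OPT\le49\ell$.} Choose $b$ with $w_b=w_{z,i}$ and run five phases:
\begin{enumerate}
\item the jobs of $A\setminus\{a_i\}$ in parallel;
\item the groups other than $U_i$, spread over all machines;
\item the blockers on $m-1$ machines, while the last machine runs $a_i$, then $X_i(w_b)$, then $b$;
\item the rest of $U_i$, spread over all machines;
\item the jobs of $B\setminus\{b\}$ in parallel.
\end{enumerate}
Inserting the tiny jobs after their predecessors costs at most $1$. The makespan is at most
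\[
4P+8\ell+\left\lceil\frac{16\ell(g-1)}m\right\rceil+\left\lceil\frac{8\ell}m\right\rceil+1\le48\ell+\frac\ell2+3\le49\ell.
\]

\emph{If the bit is $0$, then $\OPT\ge50\ell=5P$.} Suppose some schedule is shorter. The large jobs have total length $4mP$, and their load on each machine is a multiple of $P$ below $5P$. So this load is exactly $4P$ on every machine. Divide it, in order, into four \emph{rounds} of load $P$. A large job whose first round is $r$ starts before time $rP$, and one whose last round is $r$ ends no earlier than $rP$. Hence if $u\prec v$ are large, every round of $u$ comes before every round of $v$.

Each of $A$ and $B$ needs two rounds, and all of $A$ precedes all of $B$. So $A$ lies in rounds 1 and 2, and $B$ in rounds 3 and 4. Blockers have large predecessors, so round 1 consists of $m$ jobs of $A$. Round 2 must then consist of the remaining job of $A$ and all the blockers. That job does not precede the blockers, so it is $a_i$. Round 3 consists of the blockers and one job $b\in B$.

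The blockers thus occupy $m-1$ machines throughout $[2P,3P)$. Job $a_i$ ends no earlier than $2P$, and $b$ starts before $3P$. All jobs of $X_i(w_{z,i})\cup X_i(w_b)$ must run between them on the single remaining machine. Since $w_b\ne w_{z,i}$, there are at least $10\ell=P$ such unit jobs, a contradiction.

As $49(1+\epsilon)<50$, the output reveals the bit, and Fact~\ref{fact:index} applies.
\end{proof}

For $m=2$ and fixed $h,\epsilon$, our algorithm will use $O(n+\log W)$ bits. The next proposition shows that it needs both randomization and the order of the arcs. Part (i) uses induced matchings, as streaming lower bounds for matching do \cite{gkk12}. Part (ii) is the usual reachability reduction \cite{fkmsz05}.

\begin{fact}[\cite{flnrrs02}; see also \cite{gkk12}]\label{fact:rs}
There is a constant $\rho>0$ such that, for infinitely many $N$, some bipartite graph with $N$ vertices on each side is an edge-disjoint union of $N^{\Omega(1/\log\log N)}$ induced matchings, each of size at least $\rho N$.
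\end{fact}

\begin{proposition}\label{prop:needed}
Let $m=2$ and let the processing times be polynomially bounded.
\begin{enumerate}
\item[(i)] For some constant $\epsilon>0$ and infinitely many $n$, a deterministic one-pass $(1+\epsilon)$-approximation for depth $3$ needs $n^{1+\Omega(1/\log\log n)}$ bits.
\item[(ii)] If the arcs come in arbitrary order, a randomized one-pass algorithm for depth $4$ with any fixed ratio below $2$ needs $\Omega(n^2)$ bits.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take the graph of Fact~\ref{fact:rs}, with sides $U$ and $Z$. Trim its matchings $M_1,\dots,M_t$ to size $16\ell$, where $\ell=\lfloor\rho N/16\rfloor$. Let $U$ consist of unit jobs with relays, let $Z$ be tiny, and add a job $b$ of length $N$. For words $w_1,\dots,w_t\in\{0,1\}^\ell$, begin the stream with the relay arcs and the arcs $X(w_i)\subseteq M_i$, directed from $U$ to $Z$.

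Suppose two sequences $w,w'$ with $w_i\ne w_i'$ lead to the same memory state. Append arcs into $b$ from the relays of the jobs of $U$ not covered by $M_i$, and from the ends in $Z$ of the edges in $X(w_i)\setminus X(w_i')$. Since $M_i$ is induced, $b$ has exactly $N-16\ell$ unit predecessors under $w'$, and at least $2\ell$ more under $w$. If $b$ has $q$ unit predecessors, then $N+q/2\le\OPT\le N+q/2+1$, because the other unit jobs can run alongside $b$. For large $N$ the two optima therefore differ by a factor of at least $1+(\ell-1)/(2N)>1+\rho/40$. So for $\epsilon=\rho/40$, all $2^{t\ell}$ sequences lead to different states.

(ii) Alice encodes $\Omega(n^2)$ bits as arcs from one set of tiny jobs to another. There are also two unit jobs $a$ and $b$. To test $\langle z,z'\rangle$, Bob adds $\langle a,z\rangle$ and $\langle z',b\rangle$. The optimum is at least $2$ if the arc is present, and at most $1+1/n$ otherwise.
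\end{proof}

\section{Streaming Algorithms using Sublinear Space}\label{sec:stream}

Both algorithms of this section work in two stages.
\begin{itemize}
\item[] \textbf{Stage 1:} Read the stream and keep a sketch of it.
\item[] \textbf{Stage 2:} Estimate the optimal makespan from the sketch alone.
\end{itemize}
For constrained instances the sketch is just two numbers. In general it consists of the long jobs, a random sample of all jobs, and the precedence relation among these.

\subsection{Streaming Approximation Scheme for Constrained Processing Times}

\begin{proposition}\label{prop:counters}
For $(c,\alpha)$-constrained instances with $m\le\epsilon\alpha n/(ch)$, the number $W/m+hp_{max}$ is a $(1+\epsilon)$-approximation. Given $h$, it can be computed in one pass with two counters and constant time per job.
\end{proposition}

\begin{proof}
We have $W\ge\alpha np_{max}/c$, so $hp_{max}\le\epsilon W/m$. Apply (\ref{eq:graham}).
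\end{proof}

\subsection{Streaming Approximation Scheme for $P\mid prec,dp_j\le h\mid C_{max}$}

\subsubsection{The algorithm}

Fix the parameters
\[
D=\lceil30/\epsilon\rceil,\qquad\delta=1/D,\qquad K=(hD)^6,\qquad Q=(D+8)(1+2\delta)K^h,
\]
\[
k=2(h+1)DQm,\qquad s=\lceil30D^2KQm\ln(k+1)\rceil.
\]
Both $(1+2\delta)K^h$ and $Q$ are integers, and $Q\le2DK^h$. Also $k\le\gamma m$ and $s\le\gamma m\log m$. Let $\Lambda$ be any number with
\begin{equation}\label{eq:lambda}
\tfrac12\max\{W/m,p_{max}\}\le\Lambda\le\max\{W/m,p_{max}\}.
\end{equation}
The factor $\frac12$ is needed only in Section~\ref{sec:time}. By (\ref{eq:graham}), $\Lambda\le\OPT\le2(h+1)\Lambda$.

Put $\theta=\Lambda/((h+1)DQ)$. A job is \emph{long} if $p_j>\theta$, and \emph{short} otherwise. Since $W\le2m\Lambda=k\theta$, each long job has $p_j>W/k$, and there are fewer than $k$ of them.

We divide time into $Q$ equal slots, numbered $1,\dots,Q$, and place only the long jobs explicitly.

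\begin{definition}\label{def:plan}
A \textbf{plan} $\Pi$ partitions the long jobs into \emph{bundles} of at most $K$ jobs and gives each bundle $\beta$ a nonempty interval of slots $[a_\beta,b_\beta]\subseteq[2,Q-1]$. For $u\in\beta$ write $a_u=a_\beta$ and $b_u=b_\beta$. We require:
\begin{enumerate}
\item[(P1)] each slot lies in at most $m$ of the \emph{padded} intervals $[a_\beta-1,b_\beta+1]$;
\item[(P2)] $b_u+1\le a_v-1$ for all long jobs $u\prec v$.
\end{enumerate}
\end{definition}

A plan leaves $f_t=m-|\{\beta:a_\beta\le t\le b_\beta\}|$ machines free in slot $t$. It gives each short job $j$ a release slot and a deadline:
\[
r_j=\max\bigl(\{1\}\cup\{b_u+1:u\text{ long},\,u\prec j\}\bigr),\qquad
d_j=\min\bigl(\{Q\}\cup\{a_v-1:v\text{ long},\,j\prec v\}\bigr).
\]
By (P2) and transitivity, $r_j\le d_j$. For slots $x\le y$ let
\[
F(x,y)=\sum_{t=x}^yf_t,\qquad J(x,y)=\{j\text{ short}:x\le r_j\text{ and }d_j\le y\}.
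\]
The \emph{value} of the plan is
\begin{equation}\label{eq:value}
V(\Pi)=\max\left\{\Lambda,\;\max_\beta\frac{Q\,p(\beta)}{b_\beta-a_\beta+1},\;\max_{F(x,y)>0}\frac{Q\,p(J(x,y))}{F(x,y)}\right\}.
\end{equation}

A \emph{weighted sample} is a random job that equals $j$ with probability $p_j/W$.

\begin{definition}
The \textbf{sketch of the input} consists of $W$, $\Lambda$, the long jobs with their processing times, $s$ independent weighted samples, and the relation $\prec$ between each long job and each long or sampled job.
\end{definition}

Let $\hat p(X)$ be $W/s$ times the number of samples that fall in $X$. The \emph{estimated value} $\hat V(\Pi)$ is (\ref{eq:value}) with $\hat p(J(x,y))$ in place of $p(J(x,y))$. The sketch determines all plans and their estimated values.

\medskip
\noindent\textbf{Algorithm StreamPlan}\\
Input: $n,m,h,\epsilon$, and a stream of the jobs followed by the arcs in topological order.\\
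Output: an estimate $\hat C$ of $\OPT$ and a plan $\hat\Pi$.
\begin{enumerate}
\item While reading the jobs, keep their running total $W$, the $k$ largest jobs, and $s$ sample registers. After adding $p_j$ to $W$, overwrite each register with $j$ independently with probability $p_j/W$.
\item Set $\Lambda=\max\{W/m,p_{max}\}$. Mark the long jobs and the sampled jobs.
\item For every job $j$ keep a set $R_j$ of marked jobs as a bit vector. Initially $R_j=\{j\}$ if $j$ is marked, and $R_j=\emptyset$ otherwise.
\item On reading an arc $\langle i,j\rangle$, set $R_j=R_j\cup R_i$.
\item Try all plans one at a time and let $\hat\Pi$ minimize $\hat V$. Return $\hat C=\frac{1+\delta}{1-\delta}\hat V(\hat\Pi)$ and $\hat\Pi$.
\end{enumerate}
If $k+s>n$, the algorithm instead stores and marks every job, and uses $V$ in place of $\hat V$.

\subsubsection{The best plan approximates the optimal makespan}

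We first show that every plan can be carried out.

\begin{lemma}\label{lem:sound}
For every plan $\Pi$ there is a schedule of makespan at most $(1+\delta)V(\Pi)$.
\end{lemma}

\begin{proof}
Let $\tau=V(\Pi)/Q$. For all $x\le y$ we have
\begin{equation}\label{eq:hall}
p(J(x,y))\le\tau F(x,y).
\end{equation}
If $F(x,y)>0$, this follows from (\ref{eq:value}). If $F(x,y)=0$, then $J(x,y)$ is empty. Indeed, each release slot $r_j$ is either slot $1$ or a padding slot of some bundle, so $f_{r_j}\ge1$ by (P1).

Order the short jobs by $d_j$, breaking ties by increasing depth. For $t=1,\dots,Q$, repeatedly assign to slot $t$ the first unassigned job with $r_j\le t$. Stop when the load of the slot is at least $f_t\tau$ or no such job is left. A slot with $f_t=0$ receives nothing, and any other slot receives load at most $f_t\tau+\theta$.

We claim that every $j$ is assigned by slot $y=d_j$. Suppose not. Call slot $t$ \emph{full} if the jobs with deadline at most $y$ assigned to it have load at least $f_t\tau$. These jobs come first in the order. So after a slot that is not full, every released job with deadline at most $y$ has been assigned. In particular, slots $r_j,\dots,y$ are full. Take the least $x$ such that $x,\dots,y$ are all full. Every job with deadline at most $y$ assigned to these slots has release slot at least $x$, and so does $j$. Hence $p(J(x,y))\ge\tau F(x,y)+p_j$, contradicting (\ref{eq:hall}).

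If $i\prec j$ are short, then $r_i\le r_j$, $d_i\le d_j$ and $dp_i<dp_j$. So $i$ is assigned to a slot no later than that of $j$.

Now give every slot length $(1+\delta)\tau$. No slot lies in more than $m$ bundle intervals, so the bundles can be assigned to machines with disjoint intervals on each machine. The jobs of a bundle are incomparable by (P2), and they fit in its interval by (\ref{eq:value}). In slot $t$, list schedule the assigned short jobs depth by depth on the $f_t$ free machines. This takes time at most
\[
\tau+\theta+h\theta=\tau+\delta\Lambda/Q\le(1+\delta)\tau.
\]
Thus all constraints between short jobs hold. Those between long jobs hold by (P2), and the others by the definition of $r_j$ and $d_j$.
\end{proof}

The converse needs a schedule in which comparable jobs are far apart. Call $S_v-C_u$ the \emph{gap} of a pair $u\prec v$. We open the gaps one depth at a time, on successively finer time scales.

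\begin{lemma}\label{lem:gap}
Suppose an instance has depth at most $h$, at most $N$ distinct positive real processing times, and a schedule of makespan at most $T$. Let $0<\delta\le1/2$ and let $K\ge12Nh/\delta^2$ be an integer. Then there is a schedule of makespan at most $(1+2\delta)T$ in which every gap is at least $T/K^h$.
\end{lemma}

\begin{proof}
Let $\Delta_d=T/K^d$. For $d=0,\dots,h$ we construct a schedule such that:
\begin{enumerate}
\item[(a)] the makespan is at most $(1+\delta+d\delta/h)T$, and hence at most $2T$;
\item[(b)] each pair $u\prec v$ with $dp_u\le d$ has gap at least $2\Delta_d$;
\item[(c)] each pair $u\prec v$ with $dp_u>d$ has gap at least $\delta p_u$.
\end{enumerate}
The case $d=h$ proves the lemma. For $d=0$, multiply all start times by $1+\delta$. Now suppose we have the schedule for $d-1$, and let $\pi=6N\Delta_d/\delta$.

\emph{Inserting pauses.} A job belongs to \emph{period} $i$ if it starts in $[(i-1)\Delta_{d-1},i\Delta_{d-1})$. There are at most $2T/\Delta_{d-1}$ periods. Delay every job of period $i$ by $i\pi$. A later job is delayed at least as much as an earlier one, so the schedule stays feasible and no gap shrinks. The makespan grows by at most
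\[
2\pi T/\Delta_{d-1}=12NT/(\delta K)\le\delta T/h.
\]
On every machine, the first job of each period is now immediately preceded by an idle interval of length $\pi$, which we call its \emph{pause}.

\emph{Moving jobs earlier.} Call $u$ \emph{movable} if $dp_u=d$ and $p_u<2\Delta_d/\delta$. Fix a machine and a period. For each processing time $p$, let $u_1,u_2,\dots$ be the movable jobs of length $p$ of this machine and period, in time order. Let $\kappa=\lceil2\Delta_d/p\rceil$. For every $i>\kappa$, simultaneously move $u_i$ to the position of $u_{i-\kappa}$. This advances it by at least $\kappa p\ge2\Delta_d$.

The jobs $u_i$ with $i\le\kappa$ have total length at most $2\Delta_d+p\le4\Delta_d/\delta$. Over all processing times, this is at most $4N\Delta_d/\delta\le\pi-2\Delta_d$. Run all these jobs consecutively from the beginning of the pause. They too advance by at least $2\Delta_d$.

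Do this for every machine and period. No jobs overlap, and the makespan does not grow, so (a) holds. The start times within a period differed by less than $\Delta_{d-1}$, so no job advances by more than $\Delta_{d-1}+\pi$.

\emph{Checking the gaps.} Let $u\prec v$. At most one of the two jobs has depth $d$. If $dp_v=d$, then (b) held for the pair before this step, and its gap is now at least
\[
2\Delta_{d-1}-\Delta_{d-1}-\pi=(K-6N/\delta)\Delta_d\ge2\Delta_d.
\]
If $dp_u=d$, then either $u$ advanced by at least $2\Delta_d$, or $u$ is not movable and the gap was already at least $\delta p_u\ge2\Delta_d$. All other gaps have not shrunk. This proves (b) and (c).
\end{proof}

\begin{lemma}\label{lem:complete}
There is a plan $\Pi^*$ with $V(\Pi^*)\le e^{11\delta}\OPT$.
\end{lemma}

\begin{proof}
\emph{Rounding.} For the analysis only, round every long job up to the next length of the form $\theta(1+\delta)^i$. Replace every short job $j$ by $p_j$ mutually incomparable unit \emph{pieces}, which inherit all precedence relations of $j$. The depth is unchanged. Stretching an optimal schedule shows that the new instance has a schedule of makespan at most $T=(1+\delta)\OPT$.

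We have $p_{max}/\theta\le4(h+1)D^2K^h\le K^{2h}$ and $\ln(1+\delta)\ge\delta/2$. So the number of distinct lengths is
\[
N\le2+24hD\ln(hD)\le25(hD)^2.
\]
Since $D\ge30$, we get $12Nh/\delta^2\le300h^3D^4\le K$. Lemma~\ref{lem:gap} gives a schedule of makespan at most $(1+2\delta)T$ with all gaps at least $\Delta=T/K^h$.

Cut its time horizon into $(1+2\delta)K^h$ \emph{cells} of length $\Delta$. A job \emph{meets} a cell if it runs there for a positive time. Because of the gaps,
\begin{equation}\label{eq:cells}
u\prec v\ \Longrightarrow\ \text{every cell met by $u$ is earlier than every cell met by $v$.}
\end{equation}

\emph{Bundles.} A long job that meets several cells forms a bundle by itself. For each machine and cell, the long jobs lying entirely in that cell, if any, form one \emph{inner} bundle. Since $T\le4(h+1)\Lambda$, an inner bundle has at most $\Delta/\theta\le8(h+1)^2D^2\le K$ jobs.

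\emph{Intervals.} Give the cells, in order, \emph{blocks} of $D+8$ consecutive slots. This uses all $Q$ slots. Let $\tau=\Delta/D$, and fix a machine and a cell. If a long job of this machine meets both the previous and the next cell, give it the whole block. Otherwise the work of the machine in this cell has four parts, any of which may be empty:
\begin{itemize}
\item the end of a long job begun in an earlier cell, of length $x_1$;
\item the inner bundle, of length $x_2$;
\item work on pieces of short jobs, of total length $x_3$;
\item the beginning of a long job that continues into the next cell, of length $x_4$.
\end{itemize}
Give the first $\lceil x_1/\tau\rceil$ slots of the block to the ending job. Leave two slots unused, and give the next $\lceil x_2/\tau\rceil$ to the inner bundle. Give the last $\lceil x_4/\tau\rceil$ slots to the beginning job. Since $\sum_i\lceil x_i/\tau\rceil\le D+4$, at least $\lceil x_3/\tau\rceil+2$ further slots remain unused between the last two groups.

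Every bundle $\beta$ now has an interval of at least $p(\beta)/\tau$ slots. The padded intervals of the bundles of one machine are disjoint, which gives (P1). Each padded interval lies within the blocks of the cells that its jobs meet. Together with (\ref{eq:cells}), this gives (P2). So we have a plan $\Pi^*$.

\emph{Value.} The number $f_t$ counts the machines on which slot $t$ is unused. Hence the work on short jobs in a cell is at most $\tau$ times the sum of $f_t$ over its block. If a piece of a short job $j$ meets a cell, then (\ref{eq:cells}) shows that the whole block of that cell lies in $[r_j,d_j]$. So all work on $J(x,y)$ is done in cells whose blocks lie in $[x,y]$, and $p(J(x,y))\le\tau F(x,y)$. Finally,
\[
Q\tau=(1+8\delta)(1+2\delta)(1+\delta)\OPT\ge\Lambda.
\]
Therefore $V(\Pi^*)\le Q\tau\le e^{11\delta}\OPT$.
\end{proof}

\subsubsection{One sample estimates all plans}

A range with only one free machine needs an estimate whose error is small compared with $W/m$. A union bound over all plans would then call for at least order $m^2$ samples. The padding in (P1) avoids this, because few long jobs can start or end in such a range.

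\begin{lemma}\label{lem:count}
For an integer $F\ge1$, let $\mathcal J_F$ be the family of the sets $J(x,y)$, taken over all plans and all ranges with $F(x,y)=F$. Then $|\mathcal J_F|\le4(k+1)^{2KF}$.
\end{lemma}

\begin{proof}
Fix a plan and such a range, and let
\[
L^-=\{u\text{ long}:b_u+1\in[x,y]\},\qquad L^+=\{v\text{ long}:a_v-1\in[x,y]\}.
\]
By (P1), at most $f_t$ bundles have $t$ as a padding slot. So each of $L^-$ and $L^+$ has at most $KF$ jobs. Since $r_j\le d_j$, a short job $j$ lies in $J(x,y)$ if and only if both of the following hold:
\begin{itemize}
\item $x=1$, or $j$ has a predecessor in $L^-$;
\item $y=Q$, or $j$ has a successor in $L^+$.
\end{itemize}
Thus $J(x,y)$ is determined by $L^-$, $L^+$ and two bits. Each of the two sets can be chosen in at most $(k+1)^{KF}$ ways.
\end{proof}

\begin{lemma}\label{lem:sample}
With probability at least $99/100$, every plan satisfies $|\hat V(\Pi)-V(\Pi)|\le\delta V(\Pi)$.
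\end{lemma}

\begin{proof}
We use this form of the Chernoff bound: if $X$ is binomial with mean $\mu\le M$, then $\Pr(|X-\mu|>\delta M)\le2e^{-\delta^2M/3}$.

For $J\in\mathcal J_F$, apply it to the number of samples in $J$, with $M=\frac sW\max\{p(J),F\Lambda/Q\}$. Since $W\le2m\Lambda$, we have $M\ge sF/(2mQ)$. So the inequality
\begin{equation}\label{eq:estimate}
|\hat p(J)-p(J)|\le\delta\max\{p(J),F\Lambda/Q\}
\end{equation}
fails with probability at most $2(k+1)^{-5KF}$. By Lemma~\ref{lem:count}, the probability that it fails for any $F$ and $J$ is at most
\[
\sum_{F\ge1}8(k+1)^{-3KF}<1/100.
\]
Multiplying (\ref{eq:estimate}) by $Q/F$ shows that each term of (\ref{eq:value}) changes by at most $\delta V(\Pi)$.
\end{proof}

\begin{theorem}\label{thm:main}
For arbitrary processing times and any $m\ge2$, StreamPlan is a randomized one-pass $(1+\epsilon)$-approximation scheme for $P\mid prec,dp_j\le h\mid C_{max}$, provided that $h$ is given and the jobs are followed by the arcs in topological order. With $\gamma=(2h/\epsilon)^{O(h)}$, it uses $\gamma\min\{n,m\log m\}(n+\log W)$ bits, $\gamma m\log m$ time per job or arc, and $m^{\gamma m}$ time after the pass.
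\end{theorem}

\begin{proof}
By induction on the number of jobs read, Step 1 produces $s$ independent weighted samples. It also retains every long job. The arcs of any path arrive in their order along the path. So at the end, $R_j$ is exactly the set of marked jobs that equal or precede $j$. The algorithm thus holds the sketch of the input.

Assume the event of Lemma~\ref{lem:sample}, which holds trivially when $V$ is used in place of $\hat V$. By Lemmas~\ref{lem:sound} and~\ref{lem:complete},
\[
\OPT\le(1+\delta)V(\hat\Pi)\le\hat C\le\frac{(1+\delta)^2}{1-\delta}V(\Pi^*)\le e^{15\delta}\OPT\le(1+\epsilon)\OPT.
\]

Let $q=\min\{n,k+s\}$. The bit vectors take at most $nq$ bits. Everything else, including the plan under examination, consists of $O(q)$ numbers of $O(\log(WQ))$ bits each. A job or arc costs $O(q)$ operations. There are at most $(kQ^2)^k$ candidate plans, and each is checked and evaluated in time polynomial in $k$, $s$ and $Q$. The stated bounds follow.
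\end{proof}

\subsection{The Sketch of the Schedule}

The plan $\hat\Pi$ takes $O(k)$ words and serves as a sketch of the schedule. To expand it, we need the release slot and the deadline of each short job.

\begin{theorem}
With $O(n)$ more words, a schedule of makespan at most $(1+\epsilon)\OPT$ can be produced from the output of StreamPlan with probability at least $9/10$. This takes either one more pass over the arcs in reverse order, or $h-1$ more passes in any order.
\end{theorem}

\begin{proof}
During the first pass, also store all $p_j$ and compute all depths. The release slots under $\hat\Pi$ can be read from the sets $R_j$. Start with $g_j=a_j-1$ for long jobs and $g_j=Q$ for short jobs. On reading $\langle i,j\rangle$, set $g_i=\min\{g_i,g_j\}$. After one reverse pass, or after $h-1$ arbitrary passes, the values have travelled back along every path. Then $g_j=d_j$ for all short $j$. The construction of Lemma~\ref{lem:sound} gives a schedule of makespan at most $(1+\delta)V(\hat\Pi)$. On the event of Lemma~\ref{lem:sample}, this is at most $\hat C\le(1+\epsilon)\OPT$.
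\end{proof}

\begin{corollary}\label{cor:offline}
If the input is in memory and $G$ has $e$ arcs, a schedule of makespan at most $(1+\epsilon)\OPT$ can be found deterministically in time $m^{\gamma m}(n+e)$. For fixed $h$ and $\epsilon$, this is polynomial when $m=O(\log n/\log\log n)$.
\end{corollary}

\begin{proof}
Find the predecessors and successors of each long job by graph search. Evaluate $V$ exactly for every plan, and apply Lemma~\ref{lem:sound} to the best one. The short jobs can be kept in $Qh$ buckets by deadline and depth, so no sorting is needed.
\end{proof}

\section{Randomized Sublinear Time Algorithms}\label{sec:time}

We again treat constrained processing times first, with uniform sampling, and then arbitrary processing times.

\subsection{Sublinear Time Algorithm for Constrained Processing Times}

By (\ref{eq:graham}), it is enough here to estimate the mean processing time. The bounds below are the standard ones for that task; compare \cite{dklr00}.

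\begin{theorem}\label{thm:uniform}
For $(c,\alpha)$-constrained instances with given $c,\alpha$ and $m\le\epsilon\alpha n/(2ch)$, a $(1+\epsilon)$-approximation can be computed from uniform samples in time $O(c/(\alpha\epsilon^2))$. If $c\ge2$, $\epsilon\le1/20$ and $n$ is large enough in terms of the other parameters, every such approximation must inspect $\Omega(c/(\alpha\epsilon^2))$ jobs.
\end{theorem}

\begin{proof}
Let $\mu=W/n$. The length of a uniform random job has mean $\mu$ and variance at most $p_{max}\mu\le c\mu^2/\alpha$. Let $\hat\mu$ be the average of $\lceil640c/(\alpha\epsilon^2)\rceil$ samples. By Chebyshev's inequality, $|\hat\mu-\mu|\le\epsilon\mu/8$ with probability at least $9/10$. By (\ref{eq:graham}), $n\mu/m\le\OPT\le(1+\epsilon/2)n\mu/m$. Return
\[
\frac{1+\epsilon/2}{1-\epsilon/8}\cdot\frac{n\hat\mu}m.
\]
This is a $(1+\epsilon)$-approximation, since $(1+\epsilon/2)(1+\epsilon/8)/(1-\epsilon/8)\le1+\epsilon$.

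For the lower bound, take $\lceil\alpha n\rceil$ unit jobs, make the rest tiny, and use no arcs. Independently with probability $x$, change the length of each job to $c$. The result is $(c,\alpha)$-constrained. As $n$ grows, $m\OPT/n$ tends in probability to $\alpha+x(c-\alpha)$. For $x_0=\alpha/(4c)$ and $x_1=(1+20\epsilon)x_0$, these limits differ by a factor of at least $1+2\epsilon$. So the algorithm must distinguish $x_0$ from $x_1$. Each newly inspected job contributes Kullback--Leibler divergence at most
\[
\frac{(x_1-x_0)^2}{x_0(1-x_0)}=O(\epsilon^2\alpha/c).
\]
The chain rule and Pinsker's inequality give the bound.
\end{proof}

\subsection{Sublinear Time Algorithm for $P\mid prec,dp_j\le h\mid C_{max}$}

Arbitrary processing times call for stronger access to the input. Uniform samples can miss a single dominant job, so we use weighted samples, as in \cite{fhz26}. Each sample reveals a job and its processing time. Depths do not suffice either, as noted after Lemma~\ref{lem:lower}. We therefore allow \emph{precedence queries}, which report whether $i\prec j$. These are queries to the transitive closure of $G$. Samples and queries take unit time.

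\medskip
\noindent\textbf{Algorithm SamplePlan}\\
Input: $n,m,h,\epsilon$, and access to weighted samples and precedence queries.\\
Output: an estimate of $\OPT$.
\begin{enumerate}
\item Draw $t=\lceil10D\sqrt n\rceil+1$ samples $j_1,\dots,j_t$. Let $Y$ be the average of $Y_{ab}=\mathbf 1[j_a=j_b]/p_{j_a}$ over all pairs $a<b$. If $Y=0$, fail. Otherwise set $\tilde W=(1-\delta)/Y$.
\item Draw $\lceil k\ln(50k)\rceil$ samples. Let $\Lambda$ be the maximum of $\tilde W/m$ and their processing times. Keep the long jobs among them.
\item Draw $s$ fresh samples. Query $\prec$, in both directions, between each kept job and each kept or freshly sampled job.
\item Let $\tilde V$ be $\hat V$ computed with $\tilde W$ in place of $W$. Return $\frac{1+\delta}{(1-\delta)(1-2\delta)}\min_\Pi\tilde V(\Pi)$.
\end{enumerate}
Step 1 is the sum estimator of Beretta and T\v{e}tek \cite{bt22}. We include its short analysis.

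\begin{theorem}\label{thm:weighted}
For arbitrary processing times, SamplePlan is a randomized $(1+\epsilon)$-approximation scheme for $P\mid prec,dp_j\le h\mid C_{max}$. It uses $O(\sqrt n/\epsilon)+\gamma m\log m$ weighted samples, $\gamma m^2\log m$ precedence queries, and $O(\epsilon^{-1}\sqrt n\log n)+m^{\gamma m}$ time.
\end{theorem}

\begin{proof}
Conditioned on either of its two samples, $Y_{ab}$ has mean $1/W$. So these variables are pairwise uncorrelated. Also $\mathbb E[Y_{ab}^2]=n/W^2$ and $\binom t2\ge50D^2n$. By Chebyshev's inequality, $|Y-1/W|\le\delta/W$ with probability at least $49/50$. In that case $(1-2\delta)W\le\tilde W\le W$.

At most $k$ jobs have $p_j\ge W/k$, and Step 2 misses each with probability at most $1/(50k)$. So it sees them all with probability at least $49/50$.

Suppose both events hold. If $p_{max}\ge W/m$, then a largest job has been seen. Otherwise $\tilde W/m$ is at least half of $\max\{W/m,p_{max}\}$. In both cases $\Lambda$ satisfies (\ref{eq:lambda}), and so every long job has been kept.

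The samples of Step 3 are independent of $\Lambda$, so Lemma~\ref{lem:sample} applies. Moreover, $(1-2\delta)\hat V\le\tilde V\le\hat V$ for every plan. By the calculation in Theorem~\ref{thm:main}, the output is at least $\OPT$ and at most
\[
\frac{e^{15\delta}}{1-2\delta}\OPT\le e^{18\delta}\OPT\le(1+\epsilon)\OPT.
\]
The total failure probability is at most $1/20$.

Step 3 makes $O(k(k+s))$ queries. Step 1 is carried out by counting repeated samples in a balanced search tree, and Step 4 takes time $m^{\gamma m}$ as before.
\end{proof}

\begin{corollary}
For fixed $h$ and $\epsilon$ and $m=o(\log n/\log\log n)$, SamplePlan runs in time $O(\sqrt n\log n)$.
\end{corollary}

\section{Conclusions}\label{sec:end}

Sublinear approximation of the makespan at bounded depth does not require balanced processing times. When the arcs arrive in topological order, the randomized one-pass space complexity is $\Theta(n\min\{n,m\log m\})$ bits for fixed $h\ge4$, fixed $\epsilon\le1/50$, $2\le m\le n/4$ and $\log W=O(n)$. The same sketch can be built from weighted samples and precedence queries.

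Our bounds are polynomial in $1/\epsilon$ for space, but exponential in $h$, and we do not know whether this dependence on $h$ is necessary. We also leave open how much space additional passes can save, and whether Lemma~\ref{lem:gap} leads to sublinear schemes for other objectives, such as total weighted completion time.

\end{document}
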